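\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,centering,scale=0.8]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\title{Sharp Regularity Thresholds for Gaussian Approximation on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth compact manifold of dimension $\varrho$ in $\R^d$, Lei, Shi and Yuan approximate $B^\alpha_{2,\infty}$ functions to order $\gamma^\alpha$ with squared Gaussian reproducing kernel Hilbert space norm $O(\gamma^{-\varrho})$, and deduce logistic learning rates whose exponents do not involve $d$. We determine how much regularity of the manifold these conclusions require. Consider embeddings with bounded $C^k$ norm and bounded distortion, where $k>1$ and $0<\alpha\le k$. In fixed dimension the norm bound survives, and its best constant has exact order $d^{\lceil\alpha/(2k-2)\rceil-1}$. It fails at $k=1$. Uniformly in $d$, the least squared norm has exact order $\gamma^{-\nu}$ with $\nu=\varrho\max\{1,(\alpha+2)/(2k)\}$, and the constant function is extremal. For Gaussian logistic classification with bounded marginal densities, the best excess risk that holds uniformly in $d$ is $n^{-2\alpha/(2\alpha+\varrho_*)}$ up to logarithms, where $\varrho_*=\varrho\max\{1,(2\alpha+2+\nu)/(2k+\varrho)\}$. The lower bound holds simultaneously for all bandwidths, regularization parameters and clipping levels, in dimension $d=o(n)$. Thus the intrinsic norm bound is free of the ambient dimension exactly when $k\ge1+\alpha/2$, and the intrinsic learning rate exactly when $k\ge1+\alpha$.
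\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 41A25, 41A30, 46E22, 62G08, 62H30.

\section{Introduction}

The manifold assumption is meant for data whose ambient dimension $d$ is large, possibly comparable with the sample size $n$. Most guarantees for Gaussian kernel methods under this assumption fix one embedded manifold and let $n$ grow. Their exponents involve only the intrinsic dimension $\varrho$, while their constants depend on $d$ and on many derivatives of the embedding. This leaves open which bounds on the geometry make the guarantees independent of $d$.

Approximation and learning with Gaussians on manifolds were studied in \cite{YZ}. The work \cite[Theorem 2.1]{YD} obtains the intrinsic regression rate on a $C^k$ manifold for targets of smoothness $\alpha\le\min\{2,k-1\}$. The work \cite{HS} needs only a box-counting condition on the support. Its approximants of bandwidth $\gamma$ have squared reproducing kernel Hilbert space (RKHS) norm of order $\gamma^{-d}$, and its general risk bound contains $(\log n)^{d+1}$. On $C^\infty$ manifolds, \cite{TWCD} constructs approximants of every H\"older order with squared norm $O(\gamma^{-\varrho})$.

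Our starting point is the paper of Lei, Shi and Yuan \cite{LSY}. For a compact $C^\infty$ submanifold $X\subset\R^d$ and $f\in B^\alpha_{2,\infty}(X)$, they construct an element $F$ of the Gaussian RKHS such that
\begin{equation}\label{eq:lsy}
\|F-f\|_{L_2(X)}\le C\gamma^\alpha\|f\|_{B^\alpha_{2,\infty}(X)},\qquad
\|F\|_\gamma^2\le C\gamma^{-\varrho}\|f\|_{L_2(X)}^2,
\end{equation}
with constants depending on $X$ and $d$. For bounded marginal densities they deduce the excess logistic risk $n^{-2\alpha/(2\alpha+\varrho)}$, up to logarithms. They point out that the covering estimate of \cite{YD} at smoothness order $k$ is available only above the radius $\gamma^{k-1}$, and they handle this by taking $k$ large. They also propose manifolds of lower regularity as a further direction. We find the exact form of both results on $C^k$ manifolds, and the radius $\gamma^{k-1}$ turns out to mark a true phase transition.

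The obstruction comes from small wrinkles. A bound on the $C^k$ norm permits a bump of height $w^k$ on every cell of side $w$, and in high dimension each bump can point in its own normal direction $y$. Along that direction an RKHS function has the form $e^{-y^2/\gamma^2}(a_0+a_1y/\gamma+a_2y^2/\gamma^2+\cdots)$. If $(w^k/\gamma)^2\gg\gamma^\alpha$, approximating a constant forces $a_2\approx a_0$, so every wrinkle contributes to the norm. If $w^k/\gamma\gg\gamma^\alpha$, the coefficient $a_1$ is cheap enough to fit noise. These effects occur at some scale $w\ll\gamma$ when $k<1+\alpha/2$ and $k<1+\alpha$, respectively.

The first effect is a quantitative relative of the fact that Gaussian RKHSs on open sets contain no nonzero constants \cite{SHS}. The second resembles the degradation of kernel methods by many low-variance coordinates in \cite{GMMM}. There the additional coordinates are independent noise, whereas here the data lie exactly on a manifold of bounded volume and controlled regularity. Exponentially small regularization can make Gaussians of fixed bandwidth minimax optimal \cite{LR}, so a convincing lower bound must cover every regularization parameter.

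We prove the following for $k>1$ and $0<\alpha\le k$.
\begin{itemize}
\item Theorems~\ref{thm:upper} and \ref{thm:lower} determine the cost of the approximation \eqref{eq:lsy} up to constants. For fixed $d$ and small $\gamma$ it is $d^{m_*}\gamma^{-\varrho}$, and its supremum over $d$ is $\gamma^{-\nu}$, where
\begin{equation}\label{eq:nu}
m_*:=\Bigl\lceil\frac{\alpha}{2k-2}\Bigr\rceil-1,\qquad
\nu:=\varrho\max\Bigl\{1,\frac{\alpha+2}{2k}\Bigr\}.
\end{equation}
In particular, \eqref{eq:lsy} extends to every $k>1$. No such bound holds uniformly over bi-Lipschitz embeddings, even in a fixed dimension.
\item Theorems~\ref{thm:rate} and \ref{thm:ratelower} show that optimally tuned Gaussian logistic classification has the worst-case rate
\begin{equation}\label{eq:rhostar}
r_n:=n^{-2\alpha/(2\alpha+\varrho_*)},\qquad
\varrho_*:=\varrho\max\Bigl\{1,\frac{2\alpha+2+\nu}{2k+\varrho}\Bigr\},
\end{equation}
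up to logarithms. For $k=\alpha=2$ and $\varrho=1$, which concerns curves of bounded length and reach bounded below, this is $n^{-20/27}$ instead of $n^{-4/5}$.
\item The loss belongs to the estimator. For $\alpha<k$, a random projection to a bounded number of coordinates restores the exponent $2\alpha/(2\alpha+\varrho)$ (Corollary~\ref{cor:projection}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:approx} states the approximation theorems, Section~\ref{sec:logistic} treats classification, and Section~\ref{sec:concl} records what remains open. Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Embeddings of finite regularity}

Let $X$ be a compact connected smooth Riemannian manifold of dimension $\varrho$ without boundary, with distance $d_X$ and volume $V$. As in \cite{LSY}, $B^\alpha_{2,\infty}(X)=(L_2(X),H^j(X))_{\alpha/j,\infty}$ for any integer $j>\alpha$. For real $k\ge1$, put $k_0=\lceil k\rceil-1$ and let $C^k$ mean $C^{k_0,k-k_0}$. Its norm is computed with a fixed atlas and partition of unity, using the Euclidean norm for vector values. Define
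\[
\cE_k^d:=\bigl\{\iota:X\to\R^d:\ \|\iota\|_{C^k}\le L,\ \ \|\iota(x)-\iota(x')\|\ge d_X(x,x')/L\bigr\},\qquad \cE_k:=\bigcup_d\cE_k^d.
\]
The distances and volumes induced by these embeddings are uniformly equivalent to $d_X$ and $V$. For $k\ge2$ their images have reach bounded below, by \cite[Theorem 4.18]{Fed}. We work with $\alpha\le k$, a range in which Besov smoothness is preserved by $C^k$ changes of coordinates (Lemma~\ref{lem:comp}).

The examples are perturbations of one smooth embedding with a flat piece. Take a chart $\varphi$ whose image contains $[0,20]^\varrho$, a cutoff $\omega$ supported in the chart and equal to one on that cube, and any smooth embedding $\jmath$. Then
\[
\iota_0:=(\omega\varphi,\ (1-\omega)\jmath,\ 1-\omega):X\to\R^{d_0}
\]
is an embedding, and $\iota_0(t)=(t,0)$ in the coordinate $t\in[0,20]^\varrho$.

Upper bounds hold for every fixed $L$. Lower bounds assume that $L$ exceeds a number depending on $X$ and $k$. Unless indicated otherwise, $C$, $c$ and the constants in $\lesssim,\asymp$ depend only on $X,k,\alpha,L$ and on the numbers $K,B$ fixed below. \emph{They do not depend on $d$ or $\iota$.}

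\subsection{Gaussian kernels}

Let $\cH_\gamma(\R^d)$ be the RKHS of $G_\gamma(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$, with norm $\|\cdot\|_\gamma$. The RKHS on $\iota(X)$ consists of restrictions with the quotient norm, so we may work in $\R^d$. We use three standard facts; see \cite{SHS} and \cite[Section 4.4]{SC}.

First, for any center $x_0$ and $v=(x-x_0)/\gamma$, the elements of $\cH_\gamma(\R^d)$ are
\begin{equation}\label{eq:fock}
F(x)=e^{-\|v\|^2}\sum_{m\ge0}\langle T_m,v^{\otimes m}\rangle,\qquad \|F\|_\gamma^2=\sum_{m\ge0}2^{-m}m!\,\|T_m\|^2,
\end{equation}
where the $T_m$ are symmetric tensors with the Hilbert--Schmidt norm. Hence a product of at most $q$ affine or quadratic factors, with orthogonal projections $P_j$, satisfies
\begin{equation}\label{eq:product}
\Bigl\|e^{-\|v\|^2}\prod_i(1+\langle b_i,v\rangle)\prod_j\|P_jv\|^2\Bigr\|_\gamma\le C_q\prod_i(1+\|b_i\|)\prod_j(\operatorname{rank}P_j)^{1/2}.
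\end{equation}
Second, differentiating the reproducing formula gives, for unit vectors $u$ and $q\ge1$,
\begin{equation}\label{eq:deriv}
\|\partial_u^qF\|_\infty\le\sqrt{(2q)!/q!}\,\gamma^{-q}\|F\|_\gamma\le(\sqrt{2q}/\gamma)^q\|F\|_\gamma.
\end{equation}
Third, $\cH_\gamma$ of a product space is the tensor product of the two RKHSs. For $\beta\in L_2(\R^\varrho;\cH_\gamma(\R^{d-\varrho}))$,
\begin{equation}\label{eq:conv}
F(t,y)=\gamma^{-\varrho}\int e^{-2|t-\zeta|^2/\gamma^2}\beta(\zeta)(y)\,d\zeta
\quad\Longrightarrow\quad \|F\|_\gamma^2\le C_\varrho\gamma^{-\varrho}\int\|\beta(\zeta)\|_\gamma^2\,d\zeta.
\end{equation}

\section{Gaussian approximation on manifolds of finite regularity}\label{sec:approx}

The first theorem extends \eqref{eq:lsy} to finite regularity and makes its dependence on $d$ explicit. Recall $\nu$ and $m_*$ from \eqref{eq:nu}.

\begin{theorem}\label{thm:upper}
Let $k>1$ and $0<\alpha\le k$. For every $d$, $\iota\in\cE_k^d$ and $0<\gamma\le1$, there is a linear map $f\mapsto F\in\cH_\gamma(\R^d)$ such that
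\[
\|F\circ\iota-f\|_{L_2(X)}\le C\gamma^\alpha\|f\|_{B^\alpha_{2,\infty}(X)},\qquad
\|F\|_\gamma^2\le C\min\{\gamma^{-\nu},\,d^{m_*}\gamma^{-\varrho}\}\|f\|_{L_2(X)}^2.
\]
\end{theorem}

The proof cancels the decay of each Gaussian in the normal directions by a polynomial factor. Directions are ordered by the scale at which the manifold first explores them, and only those visible at accuracy $\gamma^\alpha$ are corrected.

Both terms of the minimum are sharp, already for constant targets. Fix any $K>0$ and put
\[
N_\gamma(\iota):=\inf\{\|F\|_\gamma^2:\ \|F\circ\iota-1\|_{L_2(X)}\le K\gamma^\alpha\}.
\]

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] For all sufficiently small $\gamma$, we have $\sup_{\iota\in\cE_k}N_\gamma(\iota)\ge c\gamma^{-\nu}$.
\item[(ii)] If $d>d_0$ and the integer $m\ge0$ satisfies $2m(k-1)<\alpha$, then
\[
\liminf_{\gamma\to0}\ \gamma^\varrho\sup_{\iota\in\cE_k^d}N_\gamma(\iota)\ge c_\varrho\prod_{j=1}^m\Bigl(1+\frac{d-d_0}{2j}\Bigr),
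\]
where $c_\varrho>0$ depends only on $\varrho$.
\end{enumerate}
The suprema may be restricted to $C^\infty$ embeddings.
\end{theorem}

For $k>1$, the largest admissible $m$ in (ii) is $m_*$, which gives the order $d^{m_*}$. For $k=1$ every $m$ is admissible and the product diverges, so $\gamma^\varrho\sup_{\cE_1^d}N_\gamma\to\infty$.

\section{Application to Gaussian logistic classification}\label{sec:logistic}

\subsection{The problem and an oracle inequality}

Let $P$ be a distribution on $X\times\{-1,1\}$. Write $\eta(x)=P(Y=1\mid x)$, $f^*=\log(\eta/(1-\eta))$, $\phi(u)=\log(1+e^{-u})$, $\cR(f)=\int\phi(yf(x))\,dP$ and $\cR^*=\cR(f^*)$. Let $\mathcal P$ be the class of distributions with marginal density at most $B$ and $\|f^*\|_{B^\alpha_{2,\infty}(X)}\le B$, where $B$ is a sufficiently large constant. This is the bounded-density case of \cite{LSY}.

The learner observes $x_i=\iota(X_i)$ and $Y_i$ for $n$ independent draws from $P$ and computes
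\begin{equation}\label{eq:estimator}
\widehat f_{\lambda,\gamma}=F\circ\iota,\qquad
F=\operatorname*{arg\,min}_{U\in\cH_\gamma(\R^d)}\ \frac1n\sum_{i=1}^n\phi(Y_iU(x_i))+\lambda\|U\|_\gamma^2.
\end{equation}
Clipping to $[-M,M]$ is denoted by $\pi_M$, and $M=\infty$ means no clipping. With $\Phi(x)=G_\gamma(\cdot,\iota(x))$, set
\[
a_\gamma(\lambda):=\inf_U\{\lambda\|U\|_\gamma^2+\cR(U\circ\iota)-\cR^*\},\qquad
D_\gamma(\lambda):=\inf_W\Bigl\{\dim W+\lambda^{-1}\sup_{x\in X}\operatorname{dist}(\Phi(x),W)^2\Bigr\},
\]
where $W$ ranges over subspaces of $\cH_\gamma(\R^d)$.

\begin{lemma}\label{lem:oracle}
If $n\lambda\ge4$, then $\E\,\cR(\widehat f_{\lambda,\gamma})-\cR^*\le2a_\gamma(\lambda)+32D_\gamma(\lambda)/n$.
\end{lemma}

The proof combines self-concordance \cite{Bach} with a leave-one-out argument in the manner of \cite{MG}. Controlling kernel eigenvalues by widths of the feature set goes back to Ismagilov; see \cite{Tak}. The required width estimate is the following.

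\begin{proposition}\label{prop:width}
For $k>1$, $\iota\in\cE_k^d$, $0<w\le\gamma\le1$ and every integer $q\ge1$,
\[
D_\gamma(\lambda)\lesssim q^\varrho w^{-\varrho}+\frac1\lambda\Bigl(\frac{w^{2k}}{\gamma^2}+\frac{(Cw/\gamma)^{2q}}{q!}\Bigr),
\qquad
D_\gamma(\lambda)\lesssim q^d\gamma^{-\varrho}+\frac{C^q}{\lambda\,q!}.
\]
\end{proposition}

\subsection{Learning rates}

Recall $r_n$ and $\varrho_*$ from \eqref{eq:rhostar}, and put $\gamma_n=n^{-1/(2\alpha+\varrho_*)}$, so that $r_n=\gamma_n^{2\alpha}$. There are three regimes:
\[
\varrho=\nu=\varrho_*\ \text{ if }k\ge1+\alpha,\qquad
\varrho=\nu<\varrho_*\ \text{ if }1+\tfrac\alpha2\le k<1+\alpha,\qquad
\varrho<\nu<\varrho_*\ \text{ if }k<1+\tfrac\alpha2.
\]

\begin{theorem}\label{thm:rate}
Let $k>1$, $0<\alpha\le k$ and $\lambda_n=4\gamma_n^{2\alpha+\nu}$. For all $n\ge2$, $\iota\in\cE_k$ and $P\in\mathcal P$,
\[
\E\,\cR(\widehat f_{\lambda_n,\gamma_n})-\cR^*\le
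\begin{cases}Cr_n,&k<1+\alpha,\\ Cr_n(\log n)^\varrho,&k\ge1+\alpha.\end{cases}
\]
\end{theorem}

For $k\ge1+\alpha$ this gives the classical minimax exponent, which is also that of \cite{LSY}, uniformly in $d$. Below this threshold, no tuning improves the exponent of Theorem~\ref{thm:rate}, even if it uses both the sample and $P$.

\begin{theorem}\label{thm:ratelower}
Let $k>1$ and $\alpha\le k<1+\alpha$. For all large $n$, there are a dimension $d\le n^{1-c}$, a $C^\infty$ embedding $\iota\in\cE_k^d$ and a distribution $P\in\mathcal P$ such that, with probability tending to one,
\[
\inf_{\gamma>0,\ \lambda>0,\ 0<M\le\infty}\ \cR(\pi_M\widehat f_{\lambda,\gamma})-\cR^*\ \ge\ c\,r_n(\log n)^{-\alpha}.
\]
The Bayes functions are uniformly bounded in the H\"older norm of order $\alpha$.
\end{theorem}

\begin{remark}
The inequality $k\ge1+\alpha$ says that the target accuracy $\gamma^\alpha$ is at least the cutoff $\gamma^{k-1}$ in the covering estimate used in \cite{LSY}. It also appears as a hypothesis in \cite[Theorem 2.1]{YD}. For the estimator \eqref{eq:estimator}, Theorem~\ref{thm:ratelower} shows that it is necessary uniformly in $d$. The next result shows that it can be dropped in fixed dimension, in agreement with \cite{HS}.
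\end{remark}

\begin{corollary}\label{cor:projection}
Let $k>1$, $0<\alpha\le k$, $\iota\in\cE_k^d$, $P\in\mathcal P$ and $n\ge2$. Take $\gamma=n^{-1/(2\alpha+\varrho)}$ and $\lambda=4/n$.
\begin{enumerate}
\item[(i)] The expected excess risk of $\widehat f_{\lambda,\gamma}$ is at most $C_d\,n^{-2\alpha/(2\alpha+\varrho)}(\log n)^d$.
\item[(ii)] Let $\alpha<k$, $0<\delta<1$ and $d'=\lceil C\log(2/\delta)\rceil$. Let $\Gamma$ be a $d'\times d$ matrix with independent $N(0,1/d')$ entries. With probability at least $1-\delta$ over $\Gamma$, the estimator computed from the points $\Gamma x_i$ has expected excess risk at most $C_\delta\,n^{-2\alpha/(2\alpha+\varrho)}(\log n)^{d'}$.
\end{enumerate}
\end{corollary}

Random projections of manifolds were analyzed in \cite{BW} and used before Gaussian process regression in \cite{GD}. Here they improve the worst-case statistical exponent.

\section{Conclusions}\label{sec:concl}

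In each fixed dimension, the $L_2$ approximation theorem and the bounded-density learning exponent of \cite{LSY} hold on $C^k$ manifolds whenever $k>1$ and $k\ge\alpha$. Uniformly in the dimension they require, in addition, exactly $k\ge1+\alpha/2$ and $k\ge1+\alpha$. Below these thresholds, $\nu$ and $\varrho_*$ replace the intrinsic dimension.

The lower bounds are worst-case statements, with embeddings that depend on $\gamma$ or $n$. We have not determined the logarithmic factor in the learning rate, or the exact cost for dimensions between the two extremes of Theorem~\ref{thm:lower}. The density in Theorem~\ref{thm:ratelower} is not bounded below, which the model of \cite{LSY} permits. The rate under two-sided density bounds remains open.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We include a familiar invariance property because its endpoint $\alpha=k$ is needed.

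\begin{lemma}\label{lem:comp}
Let $k>1$ and $0<\alpha\le k$. Let $\Theta:\{|t|<4\delta_0\}\to\R^\varrho$ be bi-Lipschitz and bounded in $C^k$. If $f$ is supported in $\Theta(\{|t|\le\delta_0\})$, then $\|f\circ\Theta\|_{B^\alpha_{2,\infty}(\R^\varrho)}\le C\|f\|_{B^\alpha_{2,\infty}(\R^\varrho)}$, where $C$ depends on $\Theta$ only through $\delta_0$ and these bounds.
\end{lemma}

\begin{proof}
Normalize $f$. Mollify $f$ and $\Theta$ at a small scale $\varepsilon$ with a compactly supported kernel having sufficiently many vanishing moments. Then $\|f-f_\varepsilon\|_2\lesssim\varepsilon^\alpha$ and $\|D^if_\varepsilon\|_2\lesssim\varepsilon^{-(i-\alpha)_+}$, with an extra factor $\log(1/\varepsilon)$ if $i=\alpha$. On $\{|t|\le3\delta_0\}$ we have $|\Theta-\Theta_\varepsilon|\lesssim\varepsilon^k$ and $|D^i\Theta_\varepsilon|\lesssim\varepsilon^{-(i-k)_+}$. Convex combinations of $\Theta$ and $\Theta_\varepsilon$ are uniformly bi-Lipschitz there, because $k>1$. Therefore
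\[
\|f\circ\Theta-f_\varepsilon\circ\Theta_\varepsilon\|_2\lesssim\varepsilon^\alpha+\varepsilon^k\|Df_\varepsilon\|_2\lesssim\varepsilon^\alpha.
\]

Fix an integer $j>k$. A derivative of order $j$ of $f_\varepsilon\circ\Theta_\varepsilon$ is a sum of terms $(D^if_\varepsilon)(\Theta_\varepsilon)\prod_{l=1}^iD^{j_l}\Theta_\varepsilon$ with $j_l\ge1$ and $\sum j_l=j$. The product over $l$ is always $O(\varepsilon^{i-j})$, so the term has $L_2$ norm $O(\varepsilon^{\alpha-j})$ when $i>\alpha$. When $i\le\alpha$, the product is $O(1)$ if all $j_l\le k$, and $O(\varepsilon^{k+i-1-j})$ otherwise. Since $k+i-1\ge\alpha$, strictly if $i=\alpha$, the same bound follows. Thus the $K$-functional of $f\circ\Theta$ for $(L_2,H^j)$ at $\varepsilon^j$ is $O(\varepsilon^\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\gamma$ is small, since otherwise $F=0$ suffices. Put $\theta=\min\{k-1,1\}$.

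\emph{Step 1: localization.} The differential of $\iota$ is uniformly injective and $\theta$-H\"older. Apply the inverse function theorem to the projection of $\iota$ on a tangent plane. This gives $\delta_0>0$, independent of $d$ and $\iota$, with the following property. After a rigid motion, a neighborhood $U$ of any given point is mapped onto a graph
\[
\{(t,y(t)):|t|<4\delta_0\}\subset\R^\varrho\times\R^{d-\varrho},\qquad \|Dy\|_{\rm op}\le\tfrac12,\quad \|y\|_{C^k}\le C,
\]
and the passage from $t$ to a fixed chart satisfies Lemma~\ref{lem:comp}. By the two Lipschitz bounds on $\iota$, the set $\iota(X\setminus U)$ is at distance at least $c$ from the part of the graph over $\{|t|\le3\delta_0\}$.

Using a fixed smooth partition of unity, we may assume that $f$ is supported in $\{|t|\le\delta_0\}$, and we regard it as a function of $t$. Choose $\kappa\in C_c^\infty(\R^\varrho)$ so that $\kappa*e^{-|\cdot|^2}$ has integral one and vanishing moments of orders $1,\dots,k_0+1$. This is a triangular system for the moments of $\kappa$. Put $b=\gamma^{-\varrho}\kappa(\cdot/\gamma)*f$. Then $b$ is supported in $\{|\tau|\le2\delta_0\}$ and $\|b\|_2\lesssim\|f\|_2$. The usual convolution estimate and Lemma~\ref{lem:comp} give
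\begin{equation}\label{eq:flat}
\Bigl\|f-\gamma^{-\varrho}\int b(\tau)e^{-|\cdot-\tau|^2/\gamma^2}d\tau\Bigr\|_2\lesssim\gamma^\alpha\|f\|_{B^\alpha_{2,\infty}(X)}.
\end{equation}
It remains to replace each Gaussian in $t$ by an element of $\cH_\gamma(\R^d)$.

\emph{Step 2: ordering the normal directions.} Fix $|\tau|\le3\delta_0$ and put $A=Dy(\tau)$. Use the ambient coordinates $s=(t-\tau)/\gamma$ and $v=(y-y(\tau))/\gamma$. The graph becomes $v=v(s)$ over a ball $\Omega\ni0$. Write $\langle s\rangle=1+|s|$.

For $\ell\ge0$, let $\Lambda_\ell$ consist of $0$ and a maximal $2^{-\ell}4^i$-separated subset of $\Omega\cap\{2^i\le\langle s\rangle<2^{i+1}\}$ for each $0\le i\le\ell$. Then $|\Lambda_\ell|\lesssim2^{\varrho\ell}$ and $\operatorname{dist}(s,\Lambda_\ell)\le2^{-\ell}\langle s\rangle^2$ on $\Omega$. Let $P_\ell$ project onto the span of all partial derivatives of $v$ of orders $0,\dots,k_0$ at the points of $\Lambda_0\cup\dots\cup\Lambda_\ell$. The top H\"older seminorm of $v$ is $O(\gamma^{k-1})$, so Taylor's formula yields
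\[
\operatorname{rank}P_\ell\lesssim2^{\varrho\ell},\qquad \|v(s)-P_\ell v(s)\|\lesssim\gamma^{k-1}2^{-k\ell}\langle s\rangle^{2k}.
\]
Define quadratic forms on $\R^d$ by
\[
a_0=\|P_0v\|^2-\|As\|^2,\qquad a_\ell=\|(P_\ell-P_{\ell-1})v\|^2\quad(\ell\ge1),\qquad a=\|v\|^2-\|As\|^2.
\]
We have $P_0A=A$ and $\|v(s)-As\|\lesssim\gamma^\theta|s|^{1+\theta}$. Hence, on the graph, $a=\sum_\ell a_\ell$ and
\begin{equation}\label{eq:sizes}
\max\{|a|,|a_0|\}\le|s|^2/4,\qquad |a_0|\lesssim\gamma^\theta\langle s\rangle^3,\qquad
a_\ell\lesssim\gamma^{2k-2}2^{-2k\ell}\langle s\rangle^{4k}\quad(\ell\ge1).
\end{equation}

\emph{Step 3: the corrected Gaussian.} Define the real number $\ell_*\ge0$ by $2^{\varrho\ell_*}=\gamma^{\varrho-\nu}$. Then $\gamma^{2k-2}2^{-2k\ell_*}\le\gamma^\alpha$ and $2^{2k\ell_*}\le\gamma^{-k}$. Fix an integer $q\ge\alpha/\theta$. Put $n_1=\ell_*$ and $n_m=(1-\frac\theta{2k})\ell_*$ for $m\ge2$, and set
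\[
\Pi=1+\sum_{m=1}^q\frac1{m!}\sum_{\ell_1+\dots+\ell_m\le n_m}a_{\ell_1}\cdots a_{\ell_m},\qquad
u_\tau=e^{-|s|^2-a}\,\Pi.
\]
Compare $\Pi$ with $\sum_{m\le q}a^m/m!$ on the graph, suppressing powers of $\langle s\rangle$. The omitted terms with $m=1$ sum to $O(\gamma^{2k-2}2^{-2k\ell_*})=O(\gamma^\alpha)$. An omitted product with $m\ge2$ has at least one positive index and one further factor. By \eqref{eq:sizes}, these products contribute at most
\[
C\gamma^{2k-2+\theta}\sum_{N>n_m}(N+1)^q2^{-2kN}\lesssim\gamma^{\alpha+\theta/2}(1+\ell_*)^q\lesssim\gamma^\alpha.
\]
The remainder of the exponential series is at most $|a|^{q+1}e^{|a|}$, and $|a|\lesssim\gamma^\theta\langle s\rangle^{4k}$. Thus
\begin{equation}\label{eq:atom}
|u_\tau-e^{-|s|^2}|\lesssim\gamma^\alpha e^{-|s|^2/4}\quad\text{on the graph}.
\end{equation}
Everywhere in $\R^d$ we have $|u_\tau|\lesssim(1+R^2)^qe^{-3R^2/4}$ with $R^2=|s|^2+\|v\|^2$. In particular, $|u_\tau|\lesssim e^{-c/\gamma^2}$ on $\iota(X\setminus U)$.

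Expand $\Pi=\sum_{j\le q}\|As\|^{2j}\Pi_j(v)$. By \eqref{eq:product}, the norm in the normal variables satisfies
\[
\|e^{-\|v\|^2}\Pi_j\|_\gamma\lesssim\sum_{\ell\le\ell_*}2^{\varrho\ell/2}+\sum_{N\le n_2}(N+1)^q2^{\varrho N/2}\lesssim H,\qquad H:=\gamma^{(\varrho-\nu)/2}.
\]
For $\mu\in[3/4,1]$, the function $e^{-\mu z^2}$ is a bounded multiple of $e^{-2z^2}*e^{-\mu'z^2}$ with $\mu'\in[6/5,2]$. Diagonalizing $A^\top A$ and differentiating this identity, we can write $\|As\|^{2j}e^{-|s|^2+\|As\|^2}$ as the convolution of $e^{-2|s|^2}$ with a function bounded by $Ce^{-|s|^2}$. Therefore $u_\tau$ has the form \eqref{eq:conv}, with a density satisfying
\begin{equation}\label{eq:density}
\|\beta_\tau(\zeta)\|_\gamma\lesssim He^{-|\zeta-\tau|^2/\gamma^2}.
\end{equation}

For the bound involving $d$, put $a'=\|v-P_0v\|^2$, so that $a=a_0+a'$, and use instead
\[
\Pi=\sum_{i\le q}\frac{a_0^i}{i!}\ \sum_{j\le m_*}\frac{(a')^j}{j!}.
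\]
On the graph, $0\le a'\lesssim\gamma^{2k-2}\langle s\rangle^{4k}$. Since $(m_*+1)(2k-2)\ge\alpha$, the estimate \eqref{eq:atom} holds again, as does the bound off the graph. By \eqref{eq:product}, \eqref{eq:density} now holds with $H=d^{m_*/2}$.

\emph{Step 4: summation.} Let $[\tau]$ be $\tau$ rounded to the lattice $\gamma^{1+\alpha}\mathbb Z^\varrho$, and define the finite combination
\[
F=\gamma^{-\varrho}\int b(\tau)u_{[\tau]}\,d\tau.
\]
By \eqref{eq:atom}, on the graph $u_{[\tau]}$ differs from $e^{-|t-\tau|^2/\gamma^2}$ by $O(\gamma^\alpha e^{-|t-\tau|^2/(8\gamma^2)})$. Young's inequality, \eqref{eq:flat} and the bound off the graph give the error estimate. Young's inequality with \eqref{eq:conv} and \eqref{eq:density} gives $\|F\|_\gamma^2\lesssim\gamma^{-\varrho}H^2\|b\|_2^2$. Choose the construction with the smaller $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

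Let $\psi(s)=\prod_{l=1}^\varrho\exp(-1/(s_l(1-s_l)))$ on $(0,1)^\varrho$, extended by zero. For a cube $Q=t_Q+[0,w]^\varrho$ in the flat piece, put $\psi_Q(t)=\psi((t-t_Q)/w)$ and $p_Q=(\iota_0(t_Q),0)$.

We append to $\iota_0$ a bounded number of families of disjointly supported bumps, of width $w$ and height $O(w^k)$. The derivatives of order $j$ of such a family are $O(w^{k-j})$ in Euclidean norm, so its $C^k$ norm is bounded. Appending coordinates does not decrease distances. The resulting maps therefore belong to $\cE_k$.

\begin{lemma}\label{lem:remez}
For each $q$ and $\kappa>0$ there is $C_{q,\kappa}$ with the following property. If a polynomial $p(s,z)$ of degree at most $q$ satisfies $|p(s,\psi(s))|\le\delta$ on a subset of $[0,1]^\varrho$ of measure at least $\kappa$, then all its coefficients are bounded by $C_{q,\kappa}\delta$.
\end{lemma}

\begin{proof}
Let $p=\sum_jp_j(s)z^j$ be nonzero, and let $j_0$ be the first index with $p_{j_0}\neq0$. If $p(s,\psi(s))$ vanished identically, then $p_{j_0}=O(\psi)$ would vanish to infinite order at a corner of the cube, which is impossible. Hence the analytic function $p(s,\psi(s))$ has a null zero set in the open cube. If the lemma failed, normalized counterexamples would have a subsequence converging to a nonzero $p$ whose zero set has measure at least $\kappa$.
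\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{(i)} The case $\nu=\varrho$ follows from (ii) with $m=0$, so assume $\nu>\varrho$. Choose a dyadic $w$ with $w^{2k}\asymp K'\gamma^{\alpha+2}$, where the constant $K'$ will be large. Then $w/\gamma\le\gamma^c$ for small $\gamma$. Tile a unit cube inside the flat piece by cubes $Q$ of side $w$, and append one coordinate $y_Q=w^k\psi_Q$ for each. Write $\partial_Q$ for the ambient derivative in that coordinate.

Suppose that $\|F\circ\iota-1\|_2\le K\gamma^\alpha$. We may assume $\|F\|_\gamma^2\le\gamma^{-\nu}$. By Markov's inequality, at least half of the cubes are \emph{good}, meaning that $|F\circ\iota-1|\le C\gamma^\alpha$ on half of $Q$. Expand $F-1$ at $p_Q$ in the variables $(t,y_Q)$. By \eqref{eq:deriv}, a fixed order $q$ makes the remainder $O(\gamma^\alpha)$ on $\iota(Q)$. For a good cube, Lemma~\ref{lem:remez} then gives
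\[
|F(p_Q)-1|+w^{2k}|\partial_Q^2F(p_Q)|\le C\gamma^\alpha,
\]
with $C$ independent of $K'$. For large $K'$ and small $\gamma$, it follows that
\[
\langle F,u_Q\rangle_\gamma=\gamma^2\partial_Q^2F(p_Q)+2F(p_Q)\ge1,\qquad u_Q:=4(y_Q/\gamma)^2G_\gamma(\cdot,p_Q).
\]
Applying the same functional to $u_{Q'}$ gives $\langle u_{Q'},u_Q\rangle_\gamma=8\delta_{QQ'}$. Bessel's inequality yields $\|F\|_\gamma^2\ge w^{-\varrho}/16\ge c\gamma^{-\nu}$.

\emph{(ii)} Put $d'=d-d_0$. Choose $\varepsilon>0$ with $2m((1+\varepsilon)k-1)<\alpha$, a dyadic $w\asymp\gamma^{1+\varepsilon}$, and an integer $q\ge2m$ with $q\varepsilon>\alpha+\varrho$. With the same tiling, append the coordinates
\[
y_j=c_{d,q}\,w^k\sum_Q\psi_Q^{(q+1)^{j-1}},\qquad 1\le j\le d',
\]
where $c_{d,q}>0$ makes their joint $C^k$ norm at most one. On each cube, distinct monomials in $y$ of degree at most $q$ become distinct powers of $\psi_Q$.

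We may assume $\|F\|_\gamma\le\gamma^{-\varrho}$. Taylor expansion of degree $q$ and Lemma~\ref{lem:remez} show that, for every good cube and every multi-index $a$ with $|a|\le2m$,
\[
\gamma^{|a|}\,|\partial_y^a(F-1)(p_Q)|\le C_{d,q}\,\gamma^\alpha(\gamma/w^k)^{2m}\longrightarrow0.
\]
Let $F_Q(y)=F(\iota_0(t_Q),y)\in\cH_\gamma(\R^{d'})$. Its tensors $T_0,\dots,T_{2m}$ in \eqref{eq:fock} therefore converge to the Taylor tensors of $e^{\|v\|^2}$, uniformly over good cubes. By \eqref{eq:fock} in one variable and tensorization, $\|e^{-\|v\|^2}e^{z\|v\|^2}\|_\gamma^2=(1-z^2)^{-d'/2}$ for $|z|<1$. Summing the coefficients of $1,z^2,\dots,z^{2m}$ gives
\[
\|F_Q\|_\gamma^2\ge\prod_{j=1}^m\Bigl(1+\frac{d'}{2j}\Bigr)-o(1).
\]
The Gram matrix $(G_\gamma(p_Q,p_{Q'}))$ has row sums at most $C_\varrho(\gamma/w)^\varrho$. By the tensor product structure, $\sum_Q\|F_Q\|_\gamma^2\le C_\varrho(\gamma/w)^\varrho\|F\|_\gamma^2$. There are at least $w^{-\varrho}/2$ good cubes, and (ii) follows.
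\end{proof}

\subsection{Proofs of the upper bounds in Section~\ref{sec:logistic}}

Write $\sigma(u)=1/(1+e^{-u})$ and $Z_i=(1+Y_i)/2$.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Draw $n+1$ observations. Put $\Phi_i=\Phi(X_i)$, $\ell_i(U)=\phi(Y_iU(x_i))$ and $J=\sum_{i\le n+1}\ell_i+n\lambda\|\cdot\|_\gamma^2$. Let $F$ minimize $J$ and let $F_i$ minimize $J-\ell_i$. The expected excess risk is $\mathcal X=\E\ell_i(F_i)-\cR^*$, which is finite. The Hessian
\[
H(U)=2n\lambda I+\sum_j\sigma'(U(x_j))\,\Phi_j\otimes\Phi_j
\]
does not involve the labels. Let $\bar H_i$ be its average on the segment from $F_i$ to $F$, and put $e_i=Z_i-\sigma(F_i(x_i))$. The two optimality conditions give $\bar H_i(F-F_i)=e_i\Phi_i$. In particular, $\|F-F_i\|_\infty\le1/(2n\lambda)\le1/8$. Since $|\sigma''|\le\sigma'$, all weights and Hessians along the segment agree within a factor of two. By convexity,
\[
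\ell_i(F_i)-\ell_i(F)\le e_i^2\langle\Phi_i,\bar H_i^{-1}\Phi_i\rangle\le2e_i^2h_i,\qquad
h_i:=\langle\Phi_i,H(F_i)^{-1}\Phi_i\rangle\le\frac1{2n\lambda}.
\]

Neither $h_i$ nor $p_i=\sigma(F_i(x_i))$ depends on $Y_i$. With $\eta=\eta(X_i)$, the mean of $e_i^2$ over $Y_i$ is
\[
\eta(1-p_i)^2+(1-\eta)p_i^2\le2p_i(1-p_i)+2\,\mathrm{KL}(\eta\,\|\,p_i).
\]
Here we used $\eta\le2p_i+2(\sqrt\eta-\sqrt{p_i})^2$, its analogue for $1-\eta$, and the bound of the squared Hellinger distance by the Kullback--Leibler divergence. As $\E\,\mathrm{KL}(\eta\|p_i)=\mathcal X$, we obtain
\[
\E[\ell_i(F_i)-\ell_i(F)]\le16\,\E\bigl[\sigma'(F(x_i))\langle\Phi_i,H(F)^{-1}\Phi_i\rangle\bigr]+\frac{2\mathcal X}{n\lambda}.
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H(F)-2n\lambda I$. The bracketed terms on the right sum over $i$ to $\sum_j\mu_j/(\mu_j+2n\lambda)$. For any subspace $W$, the variational principle gives $\sum_{j>\dim W}\mu_j\le\frac14\sum_i\operatorname{dist}(\Phi_i,W)^2$. Hence their sum is at most $D_\gamma(\lambda)$. Finally, comparing $J(F)$ with $J(U)$ for fixed $U$ gives $\E\ell_i(F)\le\cR^*+a_\gamma(\lambda)$. Thus $\mathcal X\le a_\gamma(\lambda)+16D_\gamma(\lambda)/n+\mathcal X/2$.
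\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Cover $X$ by $O(w^{-\varrho})$ coordinate balls of radius at most $w$. On each ball, replace $\iota$ by its Taylor polynomial of degree $k_0$. By \eqref{eq:deriv}, this changes $\Phi$ by $O(w^k/\gamma)$. Center \eqref{eq:fock} at the image of the center of the ball. The feature vector is then isometrically represented by
\[
e^{-\|v\|^2}\bigl(\sqrt{2^m/m!}\,v^{\otimes m}\bigr)_{m\ge0},\qquad\|v\|\le Cw/\gamma.
\]
The components with $m\ge q$ have total squared norm at most $(2\|v\|^2)^q/q!$. Up to a scalar factor, the others form a vector polynomial of degree less than $k_0q$ in $\varrho$ variables, whose values span at most $(k_0q)^\varrho$ dimensions. Summing these spaces over the balls proves the first bound. For the second, take $w=\gamma$, keep $\iota$ itself, and use that there are at most $q^d$ monomials in $v$ of degree less than $q$.
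\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Since $\phi''\le1/4$, we have $\cR(f)-\cR^*\le B\|f-f^*\|_2^2/8$. Theorem~\ref{thm:upper} therefore gives $a_{\gamma_n}(\lambda_n)\lesssim r_n$. Moreover, $n\lambda_n=4\gamma_n^{\nu-\varrho_*}\ge4$. Take $w=\gamma_n^{\varrho_*/\varrho}$ in Proposition~\ref{prop:width}. The definition of $\varrho_*$ gives $w^{2k}/(\lambda_n\gamma_n^2)\le w^{-\varrho}=nr_n$. The term $(Cw/\gamma_n)^{2q}/q!$ is $O(1/n)$ for a fixed $q$ if $\varrho_*>\varrho$, and for $q=\lceil\log n\rceil$ otherwise. Now apply Lemma~\ref{lem:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:projection}]
For (i), repeat the preceding proof with the norm bound $d^{m_*}\gamma^{-\varrho}$ and the second bound of Proposition~\ref{prop:width}, taking $q=\lceil\log n\rceil$.

For (ii), fix $k'$ with $\max\{k_0,\alpha\}<k'<k$, and let $\xi$ be a standard Gaussian vector in $\R^d$. Kolmogorov's continuity theorem, applied to the chart derivatives of $\langle\xi,\iota\rangle$, gives $\E\|\langle\xi,\iota\rangle\|_{C^{k'}}^2\le C$. Hence $\E\|\Gamma\iota\|_{C^{k'}}^2\le C$. It also follows that the set $S$ of unit secants of $\iota(X)$ has Gaussian width $\omega(S)=\E\sup_{u\in S}\langle\xi,u\rangle\le C$. Gordon's theorem \cite{Gor} states that
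\[
\sqrt{d'}\inf_{u\in S}\|\Gamma u\|\ge\sqrt{d'-1}-\omega(S)-t
\]
with probability at least $1-e^{-t^2/2}$. Together with Markov's inequality, this shows that with probability at least $1-\delta$ we have $\Gamma\iota\in\cE_{k'}^{d'}$, with $L$ replaced by $C\delta^{-1/2}$. Apply (i) to $\Gamma\iota$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratelower}}

The example has six regions. Small risk on each region restricts $(\gamma,\lambda)$, and the restrictions are incompatible. Throughout, $n$ is large and $\varepsilon>0$ is a small constant depending only on $\varrho,k,\alpha$.

\paragraph{Scales.} Write $r=r_n$ and $A=4k+4$. Choose powers of two
\[
h\asymp\frac{\gamma_n}{\sqrt{\log n}},\quad w_0\asymp n^{-(1+\varepsilon)/\varrho},\quad w_1\asymp\gamma_n^{\varrho_*/\varrho},\quad w_2\asymp n^{-\varepsilon}w_1,\quad w_3\asymp\gamma_n^{\nu/\varrho},
\]
and put $\delta=h^\alpha$. Then $w_0\ll w_2\ll w_1\ll w_3$, $w_0\ll h$, $nw_2^\varrho\ge n^c$, $\delta\ge n^{-1/2}$, and
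\begin{equation}\label{eq:scales}
\delta^2\asymp r(\log n)^{-\alpha},\qquad nw_1^\varrho\asymp1/r,\qquad w_1^{2k+\varrho}\asymp\gamma_n^{2\alpha+2+\nu}.
\end{equation}
If $\nu>\varrho$, we also have $w_3^{2k}\asymp\gamma_n^{\alpha+2}$.

\paragraph{The distribution.} Let $U_j=(3j,1,\dots,1)+[0,1]^\varrho$ for $1\le j\le6$, and tile these cubes by \emph{fine cells} $R$ of side $w_0$. The \emph{core} of $R$ is the concentric cube of diameter $w_0/10$. Let $S_j$ be the union of the cores in $U_j$. Its Lebesgue measure is a positive constant. The marginal distribution is uniform on each $S_j$, with mass $r$ on $S_5$ and mass $(1-r)/5$ on each of the others. Using fixed cutoffs, define a smooth $f^*$ with
\[
f^*=1\ \text{ on }U_1,U_2,U_3,U_6,\qquad f^*=1+\delta\cos(\pi t_1/h)\ \text{ on }U_4,\qquad f^*=2\ \text{ on }U_5.
\]
Its H\"older and Besov norms of order $\alpha$ are bounded, so $P\in\mathcal P$.

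\paragraph{The embedding.} Let $\chi_R$ be a rescaled fixed smooth bump, supported inside $R$ and equal to one on its core. Append three groups of coordinates to $\iota_0$.
\begin{enumerate}
\item[(a)] For $j=1,2,3$, tile $U_j$ by cubes $Q$ of side $w_j$, and append $y_Q=w_j^k\psi_Q$ for each $Q$.
\item[(b)] Mark $N=\lceil rn^{1+3\varepsilon}\rceil$ fine cells in $U_6$, and append $y_R=w_0^k\chi_R$ for each of them.
\item[(c)] Give all fine cells distinct words $(b_1(R),b_2(R),b_3(R))\in\{1,\dots,\lceil\sqrt n\rceil\}^3$. For each position $l$ and letter $b$, append $z_{l,b}=n^{-A/2-5}\sum_{R:\,b_l(R)=b}\chi_R$.
\end{enumerate}
This defines a smooth $\iota\in\cE_k^d$ with $d\le n^{1-c}$. Group (c) serves only to bound the norm of an interpolant. We identify each $X_i$ with its coordinate in the flat piece.

\paragraph{A good event.} For a cube $Q$ of side $w=w_j$ in (a) and $p=1,2$, put
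\[
\Sigma_p(Q,\gamma)=\sum_{X_i\in Q}\xi_i\,\psi_Q(X_i)^p\,G_\gamma(x_i,p_Q),\qquad \xi_i=Z_i-\sigma(1).
\]
Call $Q$ \emph{typical} if it contains at most $Cnw^\varrho$ observations and
\begin{equation}\label{eq:typical}
|\Sigma_1(Q,\gamma)|\ge c\sqrt{nw^\varrho},\qquad|\Sigma_2(Q,\gamma)|\le C\sqrt{nw^\varrho}\qquad\text{for all }\gamma\ge n^{\varepsilon/2}w.
\end{equation}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(E1)] The $X_i$ are $n^{-3}$-separated, each fine cell contains at most $m_0=\lceil2/\varepsilon\rceil$ of them, and $U_5$ contains at most $2nr$.
\item[(E2)] At least $cNn^{-\varepsilon}$ marked cells contain exactly one observation, whose label is $-1$.
\item[(E3)] In each of $U_1,U_2,U_3$, a fraction at least $c$ of the cubes is typical.
\end{enumerate}
Indeed, (E1) follows from union bounds and Chebyshev's inequality, since $nw_0^\varrho\asymp n^{-\varepsilon}$. The count in (E2) has mean of order $Nn^{-\varepsilon}\to\infty$. Resampling one observation changes it by at most two, and only if the old or new point lies in a marked cell. Its variance is thus $O(Nn^{-\varepsilon})$ by the Efron--Stein inequality.

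For (E3), Chernoff's bound shows that all cube counts $n_Q$ are of order $nw^\varrho$, with probability tending to one. Condition on the cube to which each observation belongs, so that the cubes become independent. Choose $C_1$ with $\|\iota-p_Q\|\le C_1w$ on $Q$, and put
\[
M_{p,l}=n_Q^{-1/2}\sum_{X_i\in Q}\xi_i\psi_Q(X_i)^p\Bigl(\frac{\|x_i-p_Q\|}{C_1w}\Bigr)^{2l},
\quad\text{so that}\quad
\frac{\Sigma_p}{\sqrt{n_Q}}=\sum_{l\ge0}\frac{(-1)^l}{l!}\Bigl(\frac{C_1w}\gamma\Bigr)^{2l}M_{p,l}.
\]
Each $M_{p,l}$ is centered with variance at most one. The variable $M_{1,0}$ has variance at least $c$ and a bounded fourth moment. By the Paley--Zygmund and Markov inequalities, with probability at least $c$ we have both $|M_{1,0}|\ge c$ and $\sum_{p,l}|M_{p,l}|/l!\le C$. This implies \eqref{eq:typical}, and independence gives (E3).

\medskip
Fix a sample satisfying (E1)--(E3). The remaining argument is deterministic, and all its estimates are uniform in the parameters. Suppose that some $\gamma,\lambda,M$ satisfy
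\begin{equation}\label{eq:contrary}
\cR(\pi_M\widehat f)-\cR^*\le c_0\delta^2,\qquad\widehat f=\widehat f_{\lambda,\gamma}=F\circ\iota,
\end{equation}
where $c_0\le1$ is fixed in Step 2. By \eqref{eq:scales}, it suffices to derive a contradiction. Optimality in \eqref{eq:estimator} gives
\begin{equation}\label{eq:foc}
F=\sum_i\kappa_iG_\gamma(\cdot,x_i),\qquad\kappa_i=\frac{Z_i-\sigma(\widehat f(X_i))}{2n\lambda},\qquad\|F\|_\gamma\le\lambda^{-1/2}.
\end{equation}
On the support of $P$, the conditional excess risk of a prediction $u$ is at least $c\min\{1,|u-f^*|^2\}$. Since $\delta^2=o(r)$, \eqref{eq:contrary} forces
\begin{equation}\label{eq:sparse}
M\ge7/4\quad\text{and}\quad\widehat f\ge7/4\ \text{ on at least half of }S_5.
\end{equation}
On the other regions $|f^*|\le5/4$, so clipping does not change $\min\{1/2,|\widehat f-f^*|\}$. Therefore
\begin{equation}\label{eq:small}
\int_{S_j}\min\{1,|\widehat f-f^*|^2\}\,dt\le Cc_0\delta^2,\qquad j\ne5.
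\end{equation}

\paragraph{Step 1: region $U_6$ forces $\lambda(1+\gamma)^2\ge n^{-A}$.} Suppose not, and let $X_i$ be the single observation in a cell $R$ from (E2). The function $u=w_0^{-k}y_RG_\gamma(\cdot,x_i)$ equals one at $x_i$ and zero at all other observations. By \eqref{eq:fock}, $\|u\|_\gamma\le(1+\gamma)w_0^{-k}\le(1+\gamma)n^{2k}$. Hence \eqref{eq:foc} gives
\[
\sigma(\widehat f(X_i))=2n\lambda|\langle F,u\rangle_\gamma|\le2n^{1+2k}\sqrt\lambda\,(1+\gamma)\le2/n.
\]
Thus $\mu:=-\widehat f(X_i)\ge1$. We show that this error spreads to a set of substantial volume.

First we bound $F$ in terms of $\mu$. For any observation $X_j$, lying in a fine cell $R'$, define
\[
u_j=G_\gamma(\cdot,x_j)\prod_{l=1}^3\bigl(n^{A/2+5}z_{l,b_l(R')}\bigr)\prod_{X_{j'}\in R',\ j'\ne j}\frac{\langle t-X_{j'},X_j-X_{j'}\rangle}{|X_j-X_{j'}|^2},
\]
where $t$ and $z_{l,b}$ denote ambient coordinates. Then $u_j(x_{j'})=\delta_{jj'}$. By (E1) and \eqref{eq:product}, $\|u_j\|_\gamma\le\Lambda:=(n(1+\gamma))^C$. Put $T=\max\{1,-\log(\lambda n^2\Lambda^2)\}$. The objective in \eqref{eq:estimator} at $T\sum_jY_ju_j$ is at most
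\[
e^{-T}+\lambda n^2\Lambda^2T^2\le2\lambda n^2\Lambda^2T^2,
\]
so $\|F\|_\gamma\le2n\Lambda T$. If $T\ge n$, the same comparison gives $\phi(\mu)\le2nT^2e^{-T}$, whence $\mu\ge T/2$. In either case $T\le n\mu$, and
\begin{equation}\label{eq:relative}
\|F\|_\gamma\le2n^2\Lambda\mu,\qquad|\kappa_j|=|\langle F,u_j\rangle_\gamma|\le2n^2\Lambda^2\mu.
\end{equation}

Suppose that $\gamma\le w_0/\log n$. The map $\iota$ is an isometry on the core of $R$, and every other core is at distance at least $0.9w_0$. For $t$ in this core and $j\neq i$, we therefore have $G_\gamma(\iota(t),x_j)\le e^{-0.8\log^2n}G_\gamma(\iota(t),x_i)$. By \eqref{eq:relative}, $\widehat f(t)/G_\gamma(\iota(t),x_i)=\kappa_i+o(\mu)$. Taking $t=X_i$ gives $\kappa_i=-\mu+o(\mu)$, so $\widehat f<0$ on the whole core.

Suppose instead that $\gamma>w_0/\log n$. Take a cube $I\ni X_i$ of side $\ell=w_0n^{-\varepsilon/\varrho}$ inside the core. Then $\ell/\gamma\le2n^{-\varepsilon/\varrho}\log n/(1+\gamma)$. By \eqref{eq:deriv} and \eqref{eq:relative}, on $I$ the function $\widehat f-1$ is within $o(\mu)$ of a polynomial of fixed degree. Its absolute value at $X_i$ exceeds $\mu$. Lemma~\ref{lem:remez} shows that $|\widehat f-1|\ge c$ on at least half of $I$.

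In both cases, $R$ contributes at least $cn^{-1-2\varepsilon}$ to the integral in \eqref{eq:small}. By (E2), that integral is at least $cNn^{-1-3\varepsilon}\ge cr$, a contradiction.

We conclude that $\lambda(1+\gamma)^2\ge n^{-A}$, and so $\|F\|_\gamma\le n^{A/2}(1+\gamma)$. Let $\iota'$ be $\iota$ with the coordinates (c) set to zero. By \eqref{eq:deriv},
\begin{equation}\label{eq:code}
\|\widehat f-F\circ\iota'\|_\infty\le n^{-2}\qquad\text{whenever }\gamma\ge n^{-2}.
\end{equation}

\paragraph{Step 2: region $U_4$ forces $\gamma\le C\gamma_n$.} Let $m=\lceil A\log_2n\rceil$, so that $h\sqrt{2m}\asymp\gamma_n$, and suppose that $\gamma\ge h\sqrt{2m}$. Define
\[
\mathcal Df(t)=\sum_{l=0}^m(-1)^l2^{-m}\binom mlf(t+lhe_1).
\]
If $t\in S_4$ lies in the left half of $U_4$, all these points belong to $S_4$, because $h$ is a multiple of $w_0$ and $mh\to0$. There $\iota'$ is the flat embedding. By \eqref{eq:deriv} and \eqref{eq:code},
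\[
|\mathcal D\widehat f(t)|\le2^{-m}(h\sqrt{2m}/\gamma)^m\,n^{A/2}(1+\gamma)+n^{-2}\le2n^{-2}.
\]
On the other hand, $\mathcal Df^*(t)=\delta\cos(\pi t_1/h)$. Thus $|\mathcal D(\widehat f-f^*)|\ge\delta/4$ on a set of such $t$ of measure at least $c$. By \eqref{eq:small}, those $t$ for which $|\widehat f-f^*|>1$ at one of the $m+1$ points have measure $O(m\delta^2)=o(1)$. Applying Jensen's inequality at the remaining $t$ and integrating gives $\int_{S_4}\min\{1,|\widehat f-f^*|^2\}\ge c\delta^2$. This contradicts \eqref{eq:small} for a sufficiently small $c_0$, which we now fix.

\paragraph{Step 3: region $U_5$ bounds $\lambda$ above and $\gamma$ below.} We now have $\gamma\log n<1$ and $\lambda\ge n^{-A}/4$. In \eqref{eq:foc}, observations at distance more than $\gamma\log n$ from $t$ contribute $o(1)$ to $\widehat f(t)$. By \eqref{eq:sparse}, on half of $S_5$,
\[
1\le\frac1{2n\lambda}\sum_{i:\,|X_i-t|\le\gamma\log n}e^{-|X_i-t|^2/\gamma^2}.
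\]
Only the at most $2nr$ observations in $U_5$ occur here. Integration gives the first inequality below. The second holds because the balls of radius $\gamma\log n$ about these observations cover half of $S_5$:
\begin{equation}\label{eq:step3}
\lambda\le Cr\gamma^\varrho,\qquad\gamma\ge c(nr)^{-1/\varrho}/\log n\asymp w_1/\log n.
\end{equation}
In particular, \eqref{eq:code} applies.

\paragraph{Step 4: the wrinkles.} Let $j\in\{1,2,3\}$ and $w=w_j$, and suppose that $\gamma\ge n^{\varepsilon/2}w$. By (E3) and \eqref{eq:small}, some typical cube $Q\subset U_j$ satisfies $|\widehat f-1|\le C\delta$ on half of $Q\cap S_j$. By \eqref{eq:deriv} and \eqref{eq:code}, on $Q$ the function $\widehat f$ is within $O(n^{-2})$ of a Taylor polynomial of $F$ at $p_Q$, of fixed degree in $(t,y_Q)$. Lemma~\ref{lem:remez} gives
\begin{equation}\label{eq:jets}
\sup_Q|\widehat f-1|+|F(p_Q)-1|+w^k|\partial_QF(p_Q)|+w^{2k}|\partial_Q^2F(p_Q)|\le C\delta.
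\end{equation}
Hence $2n\lambda\kappa_i=\xi_i+O(\delta)$ for $X_i\in Q$. Only these observations have a nonzero coordinate $y_Q$, so differentiating \eqref{eq:foc} yields
\begin{align}
\partial_QF(p_Q)&=\frac{w^k}{n\lambda\gamma^2}\bigl(\Sigma_1+O(\delta nw^\varrho)\bigr),\label{eq:first}\\
\gamma^2\partial_Q^2F(p_Q)+2F(p_Q)&=\frac{2w^{2k}}{n\lambda\gamma^2}\bigl(\Sigma_2+O(\delta nw^\varrho)\bigr).\label{eq:second}
\end{align}
For $j=1,2$, \eqref{eq:scales} gives $\delta\sqrt{nw^\varrho}\lesssim(\log n)^{-\alpha/2}$, so $\Sigma_1$ dominates in \eqref{eq:first}. From \eqref{eq:typical} and \eqref{eq:jets} we obtain
\begin{equation}\label{eq:noise}
\lambda\gamma^2\ge\frac{c\,w_j^{2k+\varrho}}{\delta\sqrt{nw_j^\varrho}}\ge c\,w_j^{2k+\varrho}(\log n)^{\alpha/2}
\qquad\text{if }j\in\{1,2\}\text{ and }\gamma\ge n^{\varepsilon/2}w_j.
\end{equation}

\paragraph{Step 5: the contradiction.} By \eqref{eq:step3}, we may apply \eqref{eq:noise} with $j=2$. Together with $\lambda\le Cr\gamma^\varrho$ and \eqref{eq:scales}, this gives
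\[
\gamma\ge c\,n^{-k\varepsilon}\gamma_n^{(\nu+2)/(\varrho+2)}.
\]
We have $(\nu+2)/(\varrho+2)\le\nu/\varrho<\varrho_*/\varrho$, and the first inequality is strict if $\nu>\varrho$. For small $\varepsilon$ it follows that $\gamma\ge n^{\varepsilon/2}w_1$, and also that $\gamma\ge n^{\varepsilon/2}w_3$ if $\nu>\varrho$. Now \eqref{eq:noise} with $j=1$ gives
\begin{equation}\label{eq:final}
\lambda\gamma^2\ge c\,\gamma_n^{2\alpha+2+\nu}(\log n)^{\alpha/2}.
\end{equation}

If $\nu=\varrho$, Steps 2 and 3 give $\lambda\gamma^2\le C\gamma_n^{2\alpha+2+\nu}$, contradicting \eqref{eq:final}.

If $\nu>\varrho$, use Step 4 with $j=3$. By \eqref{eq:jets}, $F(p_Q)=1+o(1)$ and
\[
\gamma^2|\partial_Q^2F(p_Q)|\lesssim\gamma_n^2\delta/w_3^{2k}\asymp(\log n)^{-\alpha/2}.
\]
The left side of \eqref{eq:second} is therefore at least one. Since $nw_3^\varrho\gtrsim1/r$, \eqref{eq:typical} yields
\[
\lambda\gamma^2\lesssim w_3^{2k+\varrho}\bigl((nw_3^\varrho)^{-1/2}+\delta\bigr)\lesssim\gamma_n^{\alpha+2+\nu}\sqrt r=\gamma_n^{2\alpha+2+\nu}.
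\]
This again contradicts \eqref{eq:final}. Hence no parameters satisfy \eqref{eq:contrary}, and the theorem follows.\qed

\end{document}
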